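# Which criteria come from correlated pixels? MEM and large deviations for stationary default models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum Entropy on the Mean (MEM) and Bayesian conditioning turn a default model for pixel amplitudes into a criterion to be minimized under moment constraints. We study the inverse problem for stationary fields on $\mathbb Z^d$. Among functionals with compact level sets, minimum 0 and some finite positive value, the MEM criteria are exactly those that are convex, translation invariant, and homogeneous of some degree $\kappa\ge0$ under dilations of space. Bayesian criteria, that is, large deviations rate functions, obey the same scaling law. For $\kappa>0$ this law is sufficient without convexity, under a condition on the zero set that holds whenever the zero is unique and that cannot be omitted. In particular, all $\alpha$-divergences with $\alpha>0$, and total variation with prior bounds, have both interpretations. For bounded amplitudes we locate the mixing rate beyond which only divergences remain as Bayesian criteria. We also characterize the rate functions, at power speeds, of sample means of bounded stationary sequences.

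**Keywords**

Maximum entropy on the mean, correlated pixels, stationary random fields, large deviations, self-similarity, divergences, total variation.

## I. Introduction

Suppose that an image, modelled as a signed measure $G$ on $\mathbb R^d$, is known only through the constraint

$$\int\varphi\,dG\in\mathcal K, \tag{I.1}$$

where $\varphi:\mathbb R^d\to\mathbb R^k$ is continuous with compact support and $\mathcal K\subset\mathbb R^k$ is closed and convex. The usual way to pick one solution is to minimize a criterion $I(G)$. Many criteria are in use, from entropies and divergences to total variation [18], and one would like to know which of them can be derived from a principle.

One kind of derivation is axiomatic [3]. Another, due to Dacunha-Castelle, Gamboa and Gassiat [5], [10], is stochastic. Random amplitudes are attached to the pixels. Their joint law, the *default model*, is updated by minimizing I-divergence under a constraint on the mean (MEM) or by conditioning (Bayes), and the pixel size is sent to zero. For i.i.d. amplitudes the resulting criterion is a divergence $\int\gamma(g)$ in which $\gamma$ is a Cramér transform; see [19] for a recent account.

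Csiszár, Gamboa and Gassiat [4] pointed out that this excludes the $\alpha$-divergences with $\alpha>1$, $\alpha\ne2$. They also showed that correlated pixels lead to new criteria, and constructed two families: one by a transfer kernel, and one, possibly non-convex, from exchangeable amplitudes. This suggests the following question.

**Problem:** Determine the criteria that can be obtained from a default model with correlated pixels.

The problem has content only if the model is not redesigned for each resolution. We therefore require one spatially homogeneous model for all resolutions: a stationary field $(Y_i)_{i\in\mathbb Z^d}$, placed on the grid $n^{-1}\mathbb Z^d$. The answer is governed by the scaling law

$$I\big(g(x+r\,\cdot)\big)=r^{-\kappa}I(g),\qquad x\in\mathbb R^d,\ r>0. \tag{I.2}$$

Criteria are always assumed to have compact level sets, and we leave aside those taking only the values $0$ and $+\infty$. Then (I.2) with some $\kappa\ge0$ is necessary for either interpretation. Together with convexity, it is necessary and sufficient for a MEM interpretation. If $\kappa>0$ and the zero set of $I$ satisfies Hypothesis (H) of Section III, for instance if it is convex or consists of constant functions, then (I.2) alone is sufficient for a Bayesian interpretation.

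The necessity part is a large deviations counterpart of Lamperti's theorem [14] that scaling limits are self-similar. The main work is in the converse. A self-similar process with stationary increments is the scaling limit of its own increments, but a rate function does not come with a process that produces it.

Earlier work on dependent variables mostly starts from a model and computes its rate function. See [2], [6] for mixing sequences, and [8], [9] for non-convex rate functions of exchangeable and on-off processes. The closest inverse results known to us are in thermodynamic formalism. Kucherenko and Quas [13], and Hou, Lin and Tian [11], construct potentials on symbolic systems with prescribed pressure functions and entropy spectra. In large deviations terms they prescribe convex functions of finitely many variables at speed $n$. Here the prescribed object is a functional of the whole image, which may be non-local or non-convex, in any dimension.

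For total variation, Lassas and Siltanen [15] showed that posterior means under the usual discretized priors lose their edge-preserving property as the grid is refined. The priors constructed below are different, and they are studied in the large deviations regime of [4].

Section II gives the definitions and the scaling law. Section III contains the converse, its consequences for (I.1), examples, and the role of the mixing rate. Section IV treats sample means. Proofs are in the Appendices.

A special case of Theorem IV.1 can be stated without preparation. Let $J:\mathbb R\to[0,+\infty]$ be lower semicontinuous, infinite outside a bounded set, and with a unique zero. Then $J$ is the rate function at speed $n$ of the sample means of some bounded stationary sequence iff its level sets are intervals and

$$\omega(t)=\max\{ty:\ J(y)\le1/|t|\},\qquad\omega(0)=0, \tag{I.3}$$

is a subadditive function of $t\in\mathbb R$. Thus subadditivity takes the place that convexity has in Cramér's theorem.

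## II. Stationary default models

### A. Criteria and their stochastic interpretations

Let $\lambda$ be Lebesgue measure on $\mathbb R^d$ and $B_R$ the closed ball of radius $R$ about 0. Let $\mathcal M$ be the space of signed Radon measures on $\mathbb R^d$, with the weak topology given by the maps $G\mapsto\langle f,G\rangle=\int f\,dG$, $f\in C_c(\mathbb R^d)$. A locally integrable function $g$ is identified with $g\lambda$.

A subset of $\mathcal M$ is relatively compact iff $|G|(B_R)$ is bounded on it for each $R$, and compact subsets are metrizable. As in [4], a sequence *accumulates in* a set if it is relatively compact and its accumulation points lie in that set.

A *criterion* is a function $I:\mathcal M\to[0,+\infty]$ with compact level sets $\{I\le t\}$ and minimum 0. It is *nontrivial* if it takes some finite positive value.

A *default model* is a stationary real-valued field $Y=(Y_i)_{i\in\mathbb Z^d}$. Its law is denoted by $P$. The random image at resolution $n$ is

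$$\nu_n=n^{-d}\sum_{i\in\mathbb Z^d}Y_i\,\delta_{i/n}. \tag{II.1}$$

Let $a_n\to\infty$ be positive numbers. We call $I$ the *Bayesian criterion* of the model at speed $a_n$ if $(\nu_n)$ satisfies the large deviations principle (L.D.P.) with rate function $I$. That is, for open $O$ and closed $F$,

$$\liminf a_n^{-1}\log P(\nu_n\in O)\ge-\inf_OI,\qquad \limsup a_n^{-1}\log P(\nu_n\in F)\le-\inf_FI .$$

At resolution $n$, MEM assigns to $G$ the least I-divergence $D(Q\|P)$ of a law $Q$ with $E_Q\nu_n=G$. Here and below, $Q$ denotes a law on $\mathbb R^{\mathbb Z^d}$ under which each amplitude is integrable. We call $I$ the *MEM criterion* of the model at speed $a_n$ if it is the variational limit of these costs divided by $a_n$, in the following sense.

- **(M1)** If $n_j\to\infty$ and $D(Q_j\|P)\le ta_{n_j}$, then $E_{Q_j}\nu_{n_j}$ accumulates in $\{I\le t\}$.
- **(M2)** If $I(G)<\infty$, there are $Q_n$ with $E_{Q_n}\nu_n\to G$ and $\limsup a_n^{-1}D(Q_n\|P)\le I(G)$.

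Theorem III.4 will show that these definitions yield the convergence statements for reconstructions considered in [4].

### B. The scaling law

For $x\in\mathbb R^d$ and $r>0$ define the *zoom* $Z_{x,r}$ by

$$(Z_{x,r}G)(A)=r^{-d}G(x+rA). \tag{II.2}$$

For functions, $Z_{x,r}g=g(x+r\,\cdot)$. The zooms form a group of linear homeomorphisms of $\mathcal M$, and $(x,r)\mapsto Z_{x,r}G$ is continuous for each $G$. We say that $I$ has *scaling exponent* $\kappa$ if

$$I(Z_{x,r}G)=r^{-\kappa}I(G)\qquad\text{for all }x,\ r,\ G. \tag{II.3}$$

**Theorem II.1:** Let a nontrivial criterion $I$ be the Bayesian or the MEM criterion of a default model, at any speed $a_n\to\infty$. Then $I$ has a scaling exponent $\kappa\ge0$, and $a_{mn}/a_n\to m^\kappa$ for every positive integer $m$. In the MEM case, $I$ is convex.

No ergodicity or mixing is assumed. The proof is in Appendix A.

## III. Default models with a prescribed criterion

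### A. The realization theorem

Let $I$ be a criterion with a scaling exponent, and let $\mathcal Z=\{I=0\}$. For non-convex criteria we need the following assumption.

**(H)** Each connected component of $\mathcal Z$ is star-shaped with respect to a constant function belonging to it.

We fix one such constant in each component and call it the *centre*.

Hypothesis (H) holds if the components are convex. Indeed, they are compact, and they are translation invariant because orbits are connected. By the Markov–Kakutani fixed point theorem, each then contains a translation invariant measure, which is a constant. In particular, (H) holds if $I$ is convex, if $I$ has a unique zero, or if $\mathcal Z$ consists of constants.

**Theorem III.1:** Let $I$ be a criterion with scaling exponent $\kappa\ge0$. Put $a_n=n^\kappa$ if $\kappa>0$, and $a_n=\log^2(n+1)$ if $\kappa=0$.

(a) If $I$ is convex, there is a default model that has $I$ both as its MEM criterion and as its Bayesian criterion at speed $a_n$.

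(b) If $\kappa>0$ and (H) holds, there is a default model that has $I$ as its Bayesian criterion at speed $a_n$.

In both cases the amplitudes are integrable, and the model can be chosen with the following further properties.

(c) Suppose that a closed interval $T$ contains the centres in its interior, and that $G(A)/\lambda(A)\in T$ for all balls $A$ whenever $I(G)<\infty$. Then the amplitudes take values in $T$.

(d) Suppose that $\mathcal Z$ is connected, as it is in case (a), and let positive numbers $\varepsilon_n\to0$ be given. Then $Y$ is a factor of an i.i.d. field, and for each $R\ge1$,

$$\alpha_R(n)\le\exp(-\varepsilon_na_n)\qquad\text{for all large }n. \tag{III.1}$$

Here a factor is a measurable, shift-equivariant image. The mixing coefficient $\alpha_R(n)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over events $A,A'$ determined by the amplitudes in two subsets of $B_{Rn}$ at distance at least $n/R$.

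Combining Theorems II.1 and III.1 gives the classification.

**Corollary III.2:** Let $I$ be a nontrivial criterion.

1. $I$ is the MEM criterion of some default model iff it is convex and has a scaling exponent $\kappa\ge0$.
2. Let $\kappa>0$, and suppose that $\mathcal Z$ is convex or consists of constants. Then $I$ is the Bayesian criterion of some default model at speed $n^\kappa$ iff it has scaling exponent $\kappa$.

Theorem III.1 is proved in Appendices B and C. The model consists of a constant background with rare, well separated patches of all sizes. A patch that imitates $G$ at size $N$ has probability about $\exp(-a_NI(G))$.

The difficulty is that $G$ may extend to infinity. Cutting it off may create, at some place and some scale, a picture that $I$ forbids. We therefore first deform $G$ by a radial stretching that is close to a zoom at every place and scale. Far from the origin, this shrinks the picture until it is indistinguishable from an element of $\mathcal Z$. There it can be faded out.

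Some condition like (H) is needed, because stationarity also forces recurrence.

**Proposition III.3:** For $d=1$, let $I(g)=\int g(1-g)\,d\lambda$ if $g:\mathbb R\to[0,1]$ is non-decreasing, and let $I=+\infty$ otherwise. Then $I$ is a nontrivial criterion with scaling exponent 1. It is not the Bayesian criterion of any default model at any speed.

The proof is in Appendix D. We do not classify the non-convex Bayesian criteria that violate (H) or have $\kappa=0$.

### B. Convergence of the reconstructions

Let $S$ be the set of solutions of (I.1), and let $I_0=\inf_SI$. Let $S^*$ be the set of minimizers of $I$ on $S$. We use the constraint qualification

$$\mathcal K\cap\operatorname{Int}\Big\{\int\varphi\,dG:\ I(G)<\infty\Big\}\ne\emptyset. \tag{III.2}$$

Put $G_n^{MEM}=E_{Q_n}\nu_n$, where $Q_n$ minimizes $D(Q\|P)$ subject to $E_Q\nu_n\in S$, exactly or up to $o(a_n)$. Put $G_n^{Bay}=E_P[\nu_n\mid\nu_n\in S]$.

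**Theorem III.4:**

(a) Let $I$ be the Bayesian criterion of a default model. Suppose that $I_0$ is finite and equals the infimum of $I(G)$ subject to $\int\varphi\,dG\in\operatorname{Int}\mathcal K$. Then $P(\nu_n\in O\mid\nu_n\in S)\to1$ for every open $O\supset S^*$.

(b) Let $I$ be the MEM criterion of a default model, and assume (III.2). Then $G_n^{MEM}$ accumulates in $S^*$.

(c) For the model of Theorem III.1(a), assume (III.2) and $\operatorname{Int}\mathcal K\ne\emptyset$. Then $G_n^{Bay}$ accumulates in $S^*$.

This follows from the definitions by standard arguments, given in Appendix D.

### C. Examples

1) *Divergences.* Let $\gamma:\mathbb R\to[0,+\infty]$ be closed and convex, with minimum 0 and $\gamma(y)\to\infty$ as $|y|\to\infty$. Write $\gamma_\pm=\lim_{y\to\pm\infty}\gamma(y)/|y|$. If $G=g\lambda+\sigma^+-\sigma^-$ with $\sigma^\pm$ the positive and negative singular parts, put

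$$D_\gamma(G)=\int\gamma(g)\,d\lambda+\gamma_+\sigma^+(\mathbb R^d)+\gamma_-\sigma^-(\mathbb R^d).$$

This functional is lower semicontinuous ([1], Theorem 2.34), and $\gamma$ grows at least linearly. Hence $D_\gamma$ is a convex criterion, with exponent $d$. It has both stochastic interpretations, whether or not $\gamma$ is a Cramér transform.

In particular, every $\alpha$-divergence with $\alpha>0$ arises from non-negative amplitudes that form a factor of an i.i.d. field. The obstruction noted in [4] for $\alpha>1$ is thus due to independence.

2) *Total variation.* Let $I(g)$ be the total mass of $|\nabla g|$ if $0\le g\le1$, and $+\infty$ otherwise. This convex criterion has exponent $d-1$. So one field with values in $[0,1]$ makes both $G_n^{MEM}$ and $G_n^{Bay}$ accumulate in the solutions of least total variation, for all constraints as in Theorem III.4(c).

3) *Sobolev seminorms.* Let $I(g)=\int|\nabla^sg|^p\,d\lambda$ if $0\le g\le1$, and $+\infty$ otherwise, where $s\ge1$ is an integer and $p>1$. The exponent is $d-sp$. Hence $I$ has a stationary interpretation, of either kind, iff $sp\le d$. The seminorms that control point values, which are those needed for interpolation, require another device, such as the transfer kernel of [4].

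4) *Non-convex criteria.* Let $d\ge2$, allow only functions $g$ with values in a given finite set, and let $I(g)$ be the sum of the perimeters of the sets $\{g=y\}$. This Potts criterion has exponent $d-1$ and its zeros are constants, so it is Bayesian. The same holds, with exponent $d$, for any criterion $\min_\vartheta D_{\gamma_\vartheta}$ in which each $\gamma_\vartheta$ has a unique zero. This is the form found in [4] for exchangeable amplitudes.

5) *Mixed penalties.* The sum of the criterion in 2) and $\int(g-\frac12)^2d\lambda$ has no scaling exponent. It has no stationary interpretation, although both summands do.

### D. Rapidly mixing amplitudes

In (III.1), $\varepsilon_n$ may tend to zero arbitrarily slowly. For bounded amplitudes it cannot be made to tend to infinity, unless the criterion is a divergence.

**Theorem III.5:** Let a default model with bounded amplitudes have a nontrivial Bayesian criterion $I$ at speed $a_n$. Suppose that $a_n^{-1}\log\alpha_R(n)\to-\infty$ for each $R$. Then $\kappa=d$ and $I=D_\gamma$, where $\gamma$ is convex with bounded domain.

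Integral forms of the rate function under mixing conditions are familiar in dimension one, cf. [6]. The point of Theorem III.5 is that its hypothesis matches (III.1). It is proved in Appendix E.

## IV. Sample means of stationary sequences

Let $d=1$ and $\overline Y_n=(Y_0+\dots+Y_{n-1})/n$. For this single statistic, the inverse problem can be solved with no hypothesis on the zero set.

**Theorem IV.1:** Let $\kappa>0$. Let $J:\mathbb R\to[0,+\infty]$ be lower semicontinuous, infinite outside a bounded set, and with minimum 0. The following are equivalent.

(a) For some bounded stationary sequence, $\overline Y_n$ satisfies the L.D.P. at speed $n^\kappa$ with rate function $J$.

(b) For each $y$ with $J(y)<\infty$ there is a Lipschitz function $F:\mathbb R\to\mathbb R$ with $F(1)-F(0)=y$ and

$$t^\kappa J\Big(\frac{F(x+t)-F(x)}t\Big)\le J(y)\qquad\text{for all }x\in\mathbb R,\ t>0. \tag{IV.1}$$

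If $\{J=0\}$ is an interval or a point, the sequence in (a) can be taken to be a factor of an i.i.d. sequence, and (a), (b) are also equivalent to the following.

(c) The level sets of $J$ are intervals, and the function

$$\omega(t)=\max\{ty:\ J(y)\le|t|^{-\kappa}\},\qquad\omega(0)=0,$$

satisfies $\omega(t+t')\le\omega(t)+\omega(t')$ for all real $t,t'$.

The proof is in Appendix F.

*Remarks:*

i) Let $J(y)=|y|^p$ on $[-1,1]$ and $J=+\infty$ elsewhere. Then $\omega(t)=\min(|t|,|t|^{1-\kappa/p})$. If $p\ge\kappa$, this is a concave non-decreasing function of $|t|$, hence subadditive. If $p<\kappa$, then $\omega(1)>\omega(t+1)+\omega(-t)$ for large $t$. So $J$ occurs at speed $n^\kappa$ iff $p\ge\kappa$.

ii) For $\kappa=1$, condition (b) holds whenever $J(0)=0$ and $J(\theta y)\le\theta J(y)$ for $0<\theta<1$: take $F'=y1_{[0,1]}$. This covers non-convex functions such as $\min(2y^2,|y|)$ on $[-1,1]$.

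## Appendices

### A. Proof of Theorem II.1

We first compare two speeds. Suppose that, along a subsequence, $(\nu_n)$ has criterion $I$ at speed $a_n$ and criterion $I'$ of the same kind at speed $a'_n$. Suppose also that $a'_n/a_n\to\beta\in[0,\infty]$. We claim that

$$\beta'I'\le I\qquad\text{whenever }0<\beta'<\beta. \tag{A.1}$$

Let $I(G)<\infty$. In the Bayesian case, given $0<t<I'(G)$, choose a closed neighborhood $F$ of $G$ on which $I'>t$. Then

$$e^{-a_n(I(G)+o(1))}\le P(\nu_n\in F)\le e^{-a'_n(t-o(1))},$$

so $\beta't\le I(G)$. In the MEM case, apply (M1) for $I'$ to the laws provided by (M2) for $I$. This proves (A.1).

By symmetry, $I=\beta I'$ if $0<\beta<\infty$. If $\beta=\infty$, then $I'=0$ wherever $I<\infty$. If $\beta=0$, then $I=0$ wherever $I'<\infty$.

Let $x\in\mathbb Q^d$. When $nx\in\mathbb Z^d$, the measure $Z_{x,1}\nu_n$ is obtained from $\nu_n$ by shifting the amplitudes. The shift preserves $P$, and hence I-divergences from $P$. Along these $n$, therefore, $(\nu_n)$ also has criterion $I\circ Z_{x,1}$ at speed $a_n$. Thus $I\circ Z_{x,1}=I$.

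Let $q>0$ be rational. When $qn$ is an integer, $\nu_{qn}=Z_{0,q}\nu_n$. Along these $n$, $(\nu_n)$ has criterion $I_q=I\circ Z_{0,q}$ at speed $a_{qn}$.

Fix $G_0$ with $0<I(G_0)<\infty$. By lower semicontinuity, $I_q(G_0)>0$ and $I_{1/q}(G_0)>0$ for $q$ near 1. For such $q$, let $\beta$ be an accumulation point of $a_{qn}/a_n$. The value $\beta=\infty$ would give $I_q(G_0)=0$. The value $\beta=0$ would give $I(Z_{0,1/q}G_0)=0$. Both are excluded, so

$$I=\beta(q)I_q\qquad\text{for some }\beta(q)\in(0,\infty). \tag{A.2}$$

The rationals satisfying (A.2) form a multiplicative group containing all rationals near 1. So (A.2) holds for all positive rationals, and $\beta(\cdot)$ is multiplicative.

Lower semicontinuity at $G_0$ gives $\limsup_{q\to1}\beta(q)\le1$. Since $\beta(1/q)=1/\beta(q)$, the function $\beta$ is continuous at 1. Hence $\beta(q)=q^\kappa$ for some real $\kappa$.

This proves (II.3) for rational $x$ and $r$. Lower semicontinuity gives the inequality "$\le$" for all $x$ and $r$, and applying it to the inverse zoom gives equality.

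Since $I_m=m^{-\kappa}I$ and $I$ is nontrivial, the comparison shows that $m^\kappa$ is the only accumulation point of $a_{mn}/a_n$. As $a_{2^j}\to\infty$, we have $\kappa\ge0$.

Finally, in the MEM case take laws $Q_n,Q_n'$ as in (M2) for $G,G'$. Apply (M1) to $\theta Q_n+(1-\theta)Q'_n$. Convexity of $D(\cdot\|P)$ then gives convexity of $I$. ∎

### B. Construction of the patches

In Appendices B and C, $I$ is as in Theorem III.1. We refer to (a) as the *convex case* and to (b) as the *general case*. Constants $C$ depend only on $d$, and constants $C_k$ or $C_R$ also depend on their index. Put

$$\|G\|_R=\sup\{\langle f,G\rangle:\ |f|\le1,\ f\text{ is 1-Lipschitz},\ f=0\text{ outside }B_R\},$$

$$[G]=\sup_x|G|(x+B_1),\qquad m(t)=\sup\{[G]:\ I(G)\le t\}.$$

The level sets are compact and translation invariant, so $m(t)<\infty$. Also $|G|(B_R)\le CR^d[G]$ for $R\ge1$. By the Arzelà–Ascoli theorem, the seminorms $\|\cdot\|_R$ induce the weak topology on each compact subset of $\mathcal M$.

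**Lemma B.1:** Let $I(G)\le c<\infty$. There is a centre $y$, depending only on $G$, with the following property. For every integer $k\ge1$ and every $\eta\in(0,1]$ there is a bounded Borel function $h$, with compact support and $\int h\,d\lambda=0$, such that:

(i) $\|y+h-G\|_k\le1/k$.

(ii) For all $x$ and all $r\ge\eta$ (all $r>0$ in the convex case),
$$[Z_{x,r}h]\le C\big(1+m(cr^{-\kappa})\big),$$
and there is $G'$ with $I(G')\le cr^{-\kappa}$ and $\|y+Z_{x,r}h-G'\|_k\le1/k$.

(iii) If $T$ is as in Theorem III.1(c), then $y+h$ takes values in $T$.

*Proof:* Put $\epsilon=1/(4k)$.

*Step 1: the centre.* In the convex case there is only one centre. In the general case, let $\mathcal A_s$ be the closure of $\{Z_{x,r}G:\ x\in\mathbb R^d,\ r\ge s\}$. These sets are connected and decreasing in $s$. They are compact, since $\mathcal A_s\subset\{I\le cs^{-\kappa}\}$.

Their intersection $\mathcal A$ is therefore a non-empty connected subset of $\mathcal Z$. Let $y$ be the centre of the component containing $\mathcal A$. By compactness, there is $s_0$ such that

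$$\text{each element of }\mathcal A_{s_0}\text{ is within }\epsilon\text{ of an element of }\mathcal A\text{ in }\|\cdot\|_k. \tag{B.1}$$

In both cases we now replace $I$ by $I(y+\cdot)$, $G$ by $G-y$ and $T$ by $T-y$. This preserves (II.3), and it at most doubles $m$, because $[y]\le m(0)$. So we may assume $y=0$.

*Step 2: smoothing.* For $0<\tau\le\eta$ let $g(v)=G(v+B_\tau)/\lambda(B_\tau)$. Then $Z_{x,r}g$ is the average of the translates of $Z_{x,r}G$ by the vectors of $B_{\tau/r}$. Hence

$$[Z_{x,r}g]\le m(cr^{-\kappa})\qquad\text{for all }x\text{ and }r>0. \tag{B.2}$$

For the same reason, we can fix $\tau$ so small that

$$\|Z_{x,r}g-Z_{x,r}G\|_k\le C_k\,m(c\eta^{-\kappa})\,\tau/\eta\le\epsilon\qquad\text{for all }x\text{ and }r\ge\eta. \tag{B.3}$$

Let $M=\sup|g|$, which is finite. In the convex case $I$ is a supremum of continuous affine functions, so Jensen's inequality also gives $I(g)\le c$.

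*Step 3: stretching and fading.* We use an explicit form of the classical fact that the logarithm has bounded mean oscillation [12]. Put

$$\Lambda(v)=\log\max(1,|v|),\qquad\Lambda_{x,r}=\log\max(1,|x|,r),\qquad\beta(u)=\Lambda(x+ru)-\Lambda_{x,r}.$$

Let $\rho=k+1$ and $\xi=x/r$. For $|u|\le\rho$,

$$-\log\Big(1+\frac\rho{|u+\xi|}\Big)\le\beta(u)\le\log(1+\rho). \tag{B.4}$$

The upper bound is immediate. So is the lower bound when $\max(|x|,r)\le1$, since then $\beta\ge0$. Otherwise,

$$e^{\beta(u)}\ge\frac{|u+\xi|}{\max(|\xi|,1)}\ge\frac{|u+\xi|}{|u+\xi|+\rho}.$$

By (B.4), the integrals of $|\beta|$ over $B_\rho$, and along any segment in $B_\rho$, are at most $C_k$, uniformly in $x$ and $r>0$.

Let $0<\delta<1$. In the general case choose $L\ge0$ with $e^L\eta\ge s_0$, and put

$$\Phi(v)=e^{\delta\Lambda(v)}v,\qquad\sigma=e^{\delta\Lambda_{x,r}}\ge1.$$

In the convex case put $L=0$, $\Phi(v)=v$ and $\sigma=1$. Let $\chi$ equal 1 on $[0,L]$, equal 0 on $[L+1,\infty)$, and be linear in between. Define

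$$h_0(v)=\chi(\delta\Lambda(v))\,g(\Phi(v)).$$

This function is bounded and has compact support. Given $x$ and $r$, write

$$\theta=\chi(\delta\Lambda_{x,r}),\qquad\tilde g=Z_{\Phi(x),\sigma r}\,g,\qquad\Psi(u)=\frac{\Phi(x+ru)-\Phi(x)}{\sigma r},$$

and let $\tilde\chi(u)=\chi(\delta\Lambda(x+ru))$. Then $Z_{x,r}h_0=\tilde\chi\cdot(\tilde g\circ\Psi)$ and $|\tilde\chi-\theta|\le\delta|\beta|$.

The map $\Psi$ is a locally bi-Lipschitz homeomorphism of $\mathbb R^d$ fixing 0. In the convex case it is the identity. In the general case its derivative, off the sphere $|x+ru|=1$, is

$$\Psi'(u)=e^{\delta\beta(u)}\big(\mathrm{Id}+\delta\,\Pi(u)\big),$$

where $\Pi(u)$ is an orthogonal projection of rank at most one. Use (B.4), and integrate $\Psi'-\mathrm{Id}$ along segments from 0. This gives

$$\sup_{B_\rho}|\Psi(u)-u|+\int_{B_\rho}|\det\Psi'-1|\,d\lambda+\int_{B_\rho}|\tilde\chi-\theta|\,d\lambda\le C_k\delta. \tag{B.5}$$

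Take $C_k\delta<1$. Then $\Psi(B_1)\subset B_2$. Also $\Psi(B_\rho)\supset B_k$, because $B_k$ is connected, contains $\Psi(0)$, and misses $\Psi(\partial B_\rho)$.

For $f$ as in the definition of $\|\cdot\|_k$, a change of variables now gives

$$\langle f,Z_{x,r}h_0-\theta\tilde g\rangle=\int_{B_\rho}(\tilde g\circ\Psi)\,\big(f\tilde\chi-\theta\,(f\circ\Psi)\det\Psi'\big)\,d\lambda .$$

By (B.5) this is at most $C_kM\delta$. In the same way,

$$\int_{B_1}|Z_{x,r}h_0|\,d\lambda\le\int_{B_2}|\tilde g|\,d\lambda+C_kM\delta .$$

Fix $\delta$ so that $C_kM\delta\le\epsilon$. Using (B.2) and $\sigma\ge1$, and recalling that $x$ is arbitrary, we obtain for all $x$ and $r>0$

$$\|Z_{x,r}h_0-\theta\tilde g\|_k\le\epsilon,\qquad[Z_{x,r}h_0]\le C\big(1+m(cr^{-\kappa})\big). \tag{B.6}$$

*Step 4: the choice of $G'$.* In the convex case take $G'=\theta\tilde g$. Since $I(0)=0$, we have $I(G')\le I(\tilde g)\le cr^{-\kappa}$.

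In the general case let $r\ge\eta$ and $\tilde G=Z_{\Phi(x),\sigma r}G$. By (B.3) and (B.6), $\|Z_{x,r}h_0-\theta\tilde G\|_k\le2\epsilon$.

- If $\theta=1$, take $G'=\tilde G$. Then $I(G')\le c(\sigma r)^{-\kappa}\le cr^{-\kappa}$.
- If $\theta<1$, then $\sigma>e^L$, so $\sigma r\ge s_0$. By (B.1) there is $H\in\mathcal A$ with $\|\tilde G-H\|_k\le\epsilon$. Take $G'=\theta H$. Then $I(G')=0$ by (H).

In all cases $\|Z_{x,r}h_0-G'\|_k\le3\epsilon$. For $x=0$ and $r=1$ we have $\theta=\sigma=1$ and $\tilde g=g$, so $\|h_0-G\|_k\le2\epsilon$.

*Step 5: zero integral.* Let $A$ be a ball disjoint from the support of $h_0$. Put $w=\lambda(A)^{-1}\int h_0\,d\lambda$ and $h=h_0-w1_A$. If $A$ is large, then $|w|\lambda(B_k)\le\epsilon$, and (i) and (ii) follow.

For (iii), note that $g$ has values in $T$, and hence so has $h_0$. Since 0 is interior to $T$, also $-w\in T$ when $A$ is large. ∎

### C. Proof of Theorem III.1

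Scattering objects of all sizes at random is a known way to build scale invariant image models [17]. We combine it with exponentially small intensities and a hard-core thinning in the manner of Matérn [16].

#### C.1. The default model

For each rational $c>0$ choose a countable dense subset of $\{I\le c\}$. This yields pairs $(G_j,c_j)$, $j\ge1$, with $c_j>0$ and $I(G_j)\le c_j$. Whenever $I(G)<\infty$, the pair $(G,I(G))$ is the limit of a sequence of these pairs.

Let $y_j$ be the centre that Lemma B.1 assigns to $G_j$. In the general case choose $\eta_k\in(0,1]$ with $c_j\eta_k^{-\kappa}\ge k$ for all $j\le k$. In the convex case put $\eta_k=1$. For $j\le k$, let $h_{j,k}$ be given by the Lemma for $G_j,c_j,k,\eta_k$.

Choose increasing integers $L_k\ge k$ such that

$$\operatorname{supp}h_{j,k}\subset B_{L_k/2},\qquad\int|h_{j,k}|\,d\lambda\le L_k^d/k\qquad(j\le k). \tag{C.1}$$

Then choose integers $3\le N_1<N_2<\cdots$ with $N_k\ge L_k$. If $\kappa=0$, require also

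$$a_{L_kN}\le(1+1/k)\,a_N\qquad(N\ge N_k). \tag{C.2}$$

For part (d) we may increase $\varepsilon_n$ so that $\varepsilon_na_n\to\infty$, and we require also

$$2\max_{n\le kL_kN}\varepsilon_na_n\le a_N\min_{j\le k}c_j\qquad(N\ge N_k). \tag{C.3}$$

This is possible because, for fixed $k$, the left side is $o(a_N)$.

For $N_k\le N<N_{k+1}$ put $k(N)=k$ and $\ell(N)=L_kN$. The function $\ell$ is increasing, and $\ell(N)\le N^2$.

A *mark* is a triple $\mu=(j,N,z)$ with $N\ge N_1$, $j\le k(N)$ and $z\in\mathbb Z^d$. It has

- *territory* $z+B_{\ell(N)}$,
- *cost* $c(\mu)=c_ja_N$,
- *patch* $h_\mu(v)=h_{j,k(N)}((v-z)/N)$.

Let the marks be *present* independently, with probabilities

$$p(\mu)=2^{-j}N^{-2}(5\ell(N))^{-d}e^{-c(\mu)}.$$

A ball of radius $2\ell(N)$ contains at most $(5\ell(N))^d$ lattice points. Hence, for every $v\in\mathbb R^d$,

$$\sum_{\mu:\ |z-v|\le2\ell(N)}p(\mu)\,e^{c(\mu)}\le\frac12 . \tag{C.4}$$

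Independently of the marks, draw a background $y^*$ from $\{y_j:j\ge1\}$ so that all the probabilities $\pi_j=\mathbb P(y^*=y_j)$ are positive.

A mark $(j,N,z)$ is *retained* if it is present, if $y_j=y^*$, and if its territory meets the territory of no other present mark with $N'\ge N$. Retained marks have disjoint territories.

A competing mark $(j',N',z')$ satisfies $|z'-z|\le2\ell(N')$. So (C.4) and independence give

$$\mathbb P(\mu\text{ is retained})\ge\pi_j\,p(\mu)/2. \tag{C.5}$$

Define

$$W=y^*+\sum_{\mu\text{ retained}}h_\mu,\qquad Y_i=\int_{i+[0,1)^d}W\,d\lambda .$$

The sum is locally finite, and $Y$ is stationary. The centres lie in the compact set $\mathcal Z$, so they are bounded. By (C.1) and the definition of $p(\mu)$, it follows that $E|Y_0|<\infty$.

Part (c) follows from Lemma B.1(iii). If $\mathcal Z$ is connected, then $y^*$ is not random, and $Y$ is a factor of the i.i.d. field that records the marks present at each site.

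Let $\Gamma$ be the cost of the retained mark whose territory contains 0, with $\Gamma=0$ if there is none. By (C.4),

$$Ee^\Gamma\le3/2. \tag{C.6}$$

#### C.2. The picture at resolution $n$

Put $W_n=Z_{0,n}W$. Then $\nu_n=\Delta_nW_n$, where $\Delta_n$ moves the mass of each cell $(i+[0,1)^d)/n$ to the point $i/n$. If $(H_n)$ is relatively compact in $\mathcal M$, then so is $(\Delta_nH_n)$, and $\Delta_nH_n-H_n\to0$. Let

$$k_n=\min\{k(N):\ \ell(N)\ge4n\},\qquad t_n=(1+1/k_n)\,\Gamma/a_n .$$

Note that $k_n\to\infty$.

**Lemma C.1:** For each $R\ge1$ there are non-random numbers $e_n\in[0,\infty]$, tending to 0, with the following property. For every outcome in the convex case, and every outcome with $\Gamma\le k_na_n$ in the general case,

$$|W_n|(B_R)\le CR^d(1+m(t_n)),$$

and there is $G'$ with $I(G')\le t_n$ and $\|W_n-G'\|_R\le e_n$. One can choose $G'$ as a measurable function of the outcome with countably many values.

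*Proof:* Consider the retained marks for which $z+B_{\ell(N)/2}$ meets $B_{Rn}$. No other mark affects $W_n$ on $B_R$.

Suppose first that all of them have $\ell(N)<4Rn$. Their territories are disjoint and lie in $B_{7Rn}$, so $\sum(\ell(N)/n)^d\le(7R)^d$.

Each function $Z_{0,n}h_\mu$ has integral zero and a support of diameter at most $\ell(N)/n$. By (C.1), its $L_1$ norm is at most $(\ell(N)/n)^d/k(N)$. Hence $|W_n-y^*|(B_R)\le(7R)^d$ and

$$\|W_n-y^*\|_R\le(7R)^d\max_{N:\ \ell(N)<4Rn}\frac{\ell(N)}{n\,k(N)} .$$

The right side tends to 0, since $k(N)\to\infty$. Take $G'=y^*$, which lies in $\mathcal Z$.

Suppose next that one of these marks, $(j,N,z)$, has $\ell(N)\ge4Rn$. Then its territory contains $B_{Rn}$. So $\Gamma=c_ja_N$, and on $B_R$

$$W_n=y_j+Z_{x,r}h_{j,k},\qquad x=-z/N,\quad r=n/N,\quad k=k(N)\ge k_n .$$

We have $c_jr^{-\kappa}\le t_n$. For $\kappa>0$ this holds because $c_jr^{-\kappa}=\Gamma/a_n$. For $\kappa=0$ it follows from $n\le L_kN$ and (C.2).

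In the general case also $r\ge\eta_k$, since otherwise $\Gamma/a_n>c_j\eta_k^{-\kappa}\ge k_n$. So Lemma B.1(ii) applies. It gives the bound on $|W_n|(B_R)$, and a measure $G'$, depending only on the mark and on $n$, whose error is at most $1/k_n$ once $k_n\ge R$. ∎

We shall use the Lemma through the following observation, which is valid along any subsequence.

**(F)** Let $(H_n)$ be relatively compact. Suppose that for each $R$ there are $G'_n$ with $\limsup I(G'_n)\le t$ and $\|H_n-G'_n\|_R\to0$. Then $\Delta_nH_n$ accumulates in $\{I\le t\}$.

Indeed, a diagonal choice gives one sequence $G'_n$ that works for all $R$. It accumulates in $\{I\le t\}$, and $\Delta_nH_n-G'_n\to0$.

#### C.3. The upper bound

Let $F$ be closed and $0<t<\inf_FI$. We claim that for large $n$, the event $\nu_n\in F$ implies $\Gamma>ta_n$.

Otherwise, for infinitely many $n$ choose an outcome with $\nu_n\in F$ and $\Gamma\le ta_n$. By Lemma C.1 and (F), the corresponding measures $\nu_n$ have an accumulation point in $F\cap\{I\le t\}$. This set is empty, which proves the claim.

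By (C.6), $P(\nu_n\in F)\le\frac32e^{-ta_n}$ for large $n$.

#### C.4. The lower bound and (M2)

Let $I(G)<\infty$. Run slowly enough through a sequence of pairs converging to $(G,I(G))$. This gives, for large $n$, indices $j(n)\le k(n)$ with

$$G_{j(n)}\to G,\qquad c_{j(n)}\to I(G),\qquad j(n)-\log\pi_{j(n)}\le\log n .$$

Let $A_n$ be the event that the mark $(j(n),n,0)$ is retained. Since $\ell(n)\le n^2$ and $\log n=o(a_n)$, (C.5) gives

$$-\log\mathbb P(A_n)\le(I(G)+o(1))\,a_n. \tag{C.7}$$

On $A_n$, the function $W_n$ coincides on $B_{k(n)}$ with the non-random function $H_n=y_{j(n)}+h_{j(n),k(n)}$. By Lemma B.1(ii) with $r=1$, the sequence $(H_n)$ is relatively compact. By Lemma B.1(i), $H_n\to G$.

Thus, for each $f\in C_c(\mathbb R^d)$ and large $n$, the variable $\langle f,\nu_n\rangle$ is constant on $A_n$, and its value tends to $\langle f,G\rangle$.

It follows that for each neighborhood $O$ of $G$ we have $A_n\subset\{\nu_n\in O\}$ for large $n$. With (C.7) this proves the lower bound, and so part (b).

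Let $Q_n$ be the law of $Y$ given $A_n$. Then $E_{Q_n}\nu_n\to G$ and $D(Q_n\|P)\le-\log\mathbb P(A_n)$. This proves (M2).

#### C.5. Property (M1) in the convex case

Let $y$ be the centre. If $I(G)\le s$ with $s\ge1$, then $I(y+(G-y)/s)\le1$ by convexity. Hence $m(s)\le K(1+s)$ for all $s\ge0$, with a constant $K$.

Let $D(Q_n\|P)\le ta_n$ along a subsequence. Let $\tilde E_n$ denote expectation under the law with density $(dQ_n/dP)(Y)$ with respect to $\mathbb P$. The variational inequality for I-divergence and (C.6) give

$$\tilde E_n\Gamma\le D(Q_n\|P)+\log Ee^\Gamma\le ta_n+\log(3/2).$$

So $\limsup\tilde E_nt_n\le t$. By Lemma C.1 and the linear bound on $m$, the measures $H_n=\tilde E_nW_n$ are well defined and form a relatively compact sequence.

Given $R$, let $G'$ be as in Lemma C.1. Since $[G']\le K(1+t_n)$, the mean $G'_n=\tilde E_nG'$ exists. Jensen's inequality gives

$$I(G'_n)\le\tilde E_nt_n,\qquad\|H_n-G'_n\|_R\le e_n .$$

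By (F), $E_{Q_n}\nu_n=\Delta_nH_n$ accumulates in $\{I\le t\}$. This completes part (a).

#### C.6. The mixing bound

Let $\mathcal Z$ be connected. Fix $R$, put $\rho=n/(10R)$, and let $n$ be large. Construct $Y'$ in the same way as $Y$, but using only the marks with $\ell(N)\le\rho$.

Then $Y'_i$ depends only on marks with $|z-i|\le3\rho+\sqrt d$. So the restrictions of $Y'$ to two sets at distance at least $n/R$ are independent.

The fields $Y$ and $Y'$ agree on $B_{Rn}$ unless some present mark with $\ell(N)>\rho$ has a territory meeting $B_{2Rn}$. Such a mark has $k=k(N)\ge10R$, so $n\le kL_kN$. By (C.3), its cost is at least $2\varepsilon_na_n$.

Moreover, it satisfies $|z-v|\le2\ell(N)$ for some point $v$ of a fixed $\rho$-net of $B_{2Rn}$ with at most $C_R$ points. By (C.4), such a mark exists with probability at most $C_Re^{-2\varepsilon_na_n}$.

Hence $\alpha_R(n)\le3C_Re^{-2\varepsilon_na_n}$. Since $\varepsilon_na_n\to\infty$, this proves (III.1). ∎

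### D. Proofs of Proposition III.3 and Theorem III.4

*Proof of Proposition III.3:* The non-decreasing functions with values in $[0,1]$ form a compact set, on which weak convergence implies convergence almost everywhere. So $I$ is a criterion by Fatou's lemma. It is clearly nontrivial, with exponent 1. Its zeros are the constants 0 and 1 and the steps $1_{[x,\infty)}$.

Suppose that $I$ is the Bayesian criterion of a default model. Let $f$ be a continuous probability density supported in $[0,1]$, and put $U_i=\langle f(\cdot-i),\nu_n\rangle$ for $i=0,1$. These two variables have the same law. Therefore

$$P(U_0<\tfrac12<U_1)\le P(U_0<\tfrac12\le U_1)=P(U_1<\tfrac12\le U_0)\le P(U_1\le\tfrac12\le U_0).$$

The first event corresponds to an open set containing $1_{[1,\infty)}$, so its probability is $e^{-o(a_n)}$. The last corresponds to a closed set that misses $\mathcal Z$, so its probability is eventually at most $e^{-ca_n}$ for some $c>0$. This is a contradiction. ∎

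*Proof of Theorem III.4:* (a) The lower bound gives

$$-\log P(\nu_n\in S)\le(I_0+o(1))\,a_n. \tag{D.1}$$

The set $S\setminus O$ is closed, and the infimum of $I$ on it exceeds $I_0$ because the level sets are compact. The upper bound finishes the proof.

(b) The function $v(c)=\inf\{I(G):\int\varphi\,dG=c\}$ is convex, and so continuous on the interior $\mathcal D$ of its domain. By (III.2) and convexity, $I_0=\inf_{\mathcal K\cap\mathcal D}v$.

Given $\epsilon>0$, choose $c\in\mathcal K\cap\mathcal D$ and a small simplex with $c$ in its interior such that $v<I_0+\epsilon$ at the vertices. By (M2), each vertex is the limit of the moments $\int\varphi\,d(E_Q\nu_n)$ along a sequence of laws $Q$ with $D(Q\|P)\le(I_0+\epsilon)a_n$.

For large $n$, a mixture of these laws has moment exactly $c$, and it obeys the same bound. So the laws defining $G_n^{MEM}$ satisfy $\limsup a_n^{-1}D(Q_n\|P)\le I_0$. Now apply (M1), and use that $S$ is closed.

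(c) The open set $\mathcal D$ meets $\mathcal K$, so it meets $\operatorname{Int}\mathcal K$. By convexity, the assumption of (a) holds. The law $Q_n=P(\cdot\mid\nu_n\in S)$ satisfies $D(Q_n\|P)=-\log P(\nu_n\in S)$. Its mean $G_n^{Bay}$ lies in $S$, since $\mathcal K$ is closed and convex. Apply (D.1) and (M1). ∎

### E. Proof of Theorem III.5

Let $|Y_i|\le b$. Then $|\langle f,\nu_n\rangle|\le b\int|f|\,d\lambda+o(1)$ for each $f\in C_c(\mathbb R^d)$. By the lower bound, $I$ is finite only on functions $g$ with $|g|\le b$.

Write $g_U$ for the mean of $g$ over a cube $U=x+[0,r)^d$. The mean over $U$ can be approximated by continuous linear functionals, uniformly over $|g|\le b$ and over the values of $\nu_n$ for large $n$. So the approximate contraction principle ([7], Theorem 4.2.23) applies. The means of $\nu_n$ over finitely many cubes $U_i$ satisfy the L.D.P. with rate function

$$(y_i)\mapsto\min\{I(g):\ g_{U_i}=y_i\text{ for all }i\},$$

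where the minimum of the empty set is $+\infty$.

Let $\gamma$ be this rate function for the unit cube. It is lower semicontinuous, infinite outside $[-b,b]$, and has a zero $y_0$. By Theorem II.1, the rate function for one cube of side $r$ is $r^\kappa\gamma$.

Now take cubes of side $r$ at positive distances from one another. The probability that their means lie in given intervals differs from the product of the separate probabilities by $O(\alpha_R(n))$, for some $R$. This error is negligible at speed $a_n$. A rate function is determined by the probabilities of small boxes ([7], Theorem 4.1.18). Hence

$$\min\{I(g):\ g_{U_i}=y_i\text{ for all }i\}=r^\kappa\sum_i\gamma(y_i). \tag{E.1}$$

For $j\ge2$, divide $[-j,j)^d$ into cells of side $1/j$, and take in each cell the concentric cube of side $r_j=(1-1/j)/j$. A *$j$-step function* is one that is constant on each of these cubes and equals $y_0$ elsewhere.

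Let $|g|\le b$, and let $g_j$ be the $j$-step function with the same cube means as $g$. Then $g_j\to g$ locally in $L_1$. By (E.1) and Fatou's lemma,

$$I(g)\ge r_j^{\kappa-d}\int\gamma(g_j)\,d\lambda,\qquad\liminf_j\int\gamma(g_j)\,d\lambda\ge\int\gamma(g)\,d\lambda. \tag{E.2}$$

In the other direction, let $u_j$ be any $j$-step functions with finite $\int\gamma(u_j)\,d\lambda$ that converge to $g$ locally in $L_1$. The minimizers in (E.1) with the cube means of $u_j$ are bounded by $b$, so they converge weakly to $g$. Thus

$$I(g)\le\liminf_jr_j^{\kappa-d}\int\gamma(u_j)\,d\lambda. \tag{E.3}$$

If $\int\gamma(g)\,d\lambda<\infty$, construct $u_j$ by sampling $g$ at a uniform random point of each cube. Then $u_j\to g$ locally in $L_1$, in probability, and $E\int\gamma(u_j)\,d\lambda\le\int\gamma(g)\,d\lambda$. By Markov's inequality we can select realizations that converge to $g$ and satisfy

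$$\limsup_j\int\gamma(u_j)\,d\lambda\le\int\gamma(g)\,d\lambda .$$

If the right side is zero, we can make each $\int\gamma(u_j)\,d\lambda$ zero.

Suppose that $\kappa<d$ and $I(g)<\infty$. Then (E.2) gives $\int\gamma(g)\,d\lambda=0$, and (E.3) gives $I(g)=0$.

Suppose that $\kappa>d$. By (E.3), $I$ vanishes on every function with a finite $\gamma$-integral. If $I(g)<\infty$, this applies to each $g_j$ by (E.2). So $I(g)=0$ by lower semicontinuity.

Both cases contradict nontriviality. Hence $\kappa=d$, and (E.2) and (E.3) give $I(g)=\int\gamma(g)\,d\lambda$.

Finally, apply lower semicontinuity to functions that oscillate rapidly between two values on the unit cube and equal $y_0$ elsewhere. This shows that $\gamma$ is convex. ∎

### F. Proof of Theorem IV.1

Write $F[x,t]=(F(x+t)-F(x))/t$. Let $b$ be so large that $J=+\infty$ outside $[-b,b]$.

*(a) implies (b).* Enlarge $b$ so that $|Y_i|\le b$. The random functions

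$$F_n(x)=\int_0^xY_{\lfloor nv\rfloor}\,dv$$

lie in the set $\mathcal L$ of $b$-Lipschitz functions vanishing at 0. This set is compact for locally uniform convergence.

Fix $x$ and $t>0$. By stationarity, $F_n[x,t]$ differs by $O(1/n)$ from a variable distributed as $\overline Y_{\lfloor tn\rfloor}$. So it satisfies the L.D.P. at speed $n^\kappa$ with rate function $t^\kappa J$.

Suppose that (b) fails at $y$. Then every $F\in\mathcal L$ with $F(1)=y$ violates (IV.1) for some $x,t$. Hence it has an open neighborhood $O$ with

$$\limsup n^{-\kappa}\log P(F_n\in O)<-J(y).$$

By compactness, finitely many of these neighborhoods cover $\{F\in\mathcal L:|F(1)-y|\le\epsilon\}$ for some $\epsilon>0$. Since $F_n(1)=\overline Y_n$, this contradicts the lower bound at $y$.

*(b) implies (a).* For $|g|\le b$ put

$$I(g)=\sup_{x\in\mathbb R,\ t>0}t^\kappa J\Big(\frac1t\int_x^{x+t}g\,d\lambda\Big),$$

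and let $I=+\infty$ on the rest of $\mathcal M$. This is a criterion with scaling exponent $\kappa$.

The interval means of a function form a connected set. So $I(g)=0$ iff $g$ takes almost all its values in a single component of $\{J=0\}$. For each component, these functions form a convex set. The continuous map $g\mapsto\int_0^1g\,d\lambda$ sends a connected subset of $\mathcal Z$ into one component of $\{J=0\}$. Hence these convex sets are the components of $\mathcal Z$, and (H) holds.

Theorem III.1(b), (c), with $T=[-b-1,b+1]$, gives a bounded stationary sequence with Bayesian criterion $I$. By contraction, as in Appendix E, $\overline Y_n=\nu_n([0,1))$ has rate function

$$y\mapsto\min\Big\{I(g):\ \int_0^1g\,d\lambda=y\Big\}.$$

This is at least $J(y)$ by the definition of $I$. It is at most $J(y)$ by (b), taking $g=F'$.

If $\{J=0\}$ is connected, so is $\mathcal Z$, and Theorem III.1(d) gives a factor of an i.i.d. sequence. We assume this connectedness from now on.

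*(b) implies (c).* Let $J(y)<\infty$, and take $F$ as in (b). The closure of $\{F[x,1]:x\in\mathbb R\}$ is a compact interval containing $y$, on which $J\le J(y)$. It contains the averages $F[0,m]$ for positive integers $m$, and $J(F[0,m])\le J(y)m^{-\kappa}$. So it contains a zero of $J$.

Each level set is therefore a union of intervals that meet the interval $\{J=0\}$. Hence it is an interval.

Fix $t\ne0$, and choose $y$ with $ty=\omega(t)$ and $J(y)\le|t|^{-\kappa}$. Take $F$ as in (b), and put $\tilde F(x)=|t|F(x/|t|)$. Then $J(\tilde F[x,s])\le|s|^{-\kappa}$ for all $x$ and $s\ne0$. Thus

$$\tilde F(x+s)-\tilde F(x)\le\omega(s)\qquad\text{for all real }x,s .$$

For $x_0=\max(0,-t)$ we have $\tilde F(x_0+t)-\tilde F(x_0)=ty=\omega(t)$. Splitting this increment at $x_0+t'$ gives $\omega(t)\le\omega(t')+\omega(t-t')$. The remaining case, $0\le\omega(t')+\omega(-t')$, is immediate from the definition.

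*(c) implies (b).* The function $\omega$ is subadditive and $|\omega(t)|\le b|t|$, so it is Lipschitz. For $s>0$, subadditivity places the increments of both $\omega(x)$ and $-\omega(-x)$ over any interval of length $s$ in

$$[-\omega(-s),\omega(s)]=s\cdot\{J\le s^{-\kappa}\}.$$

The same holds for convex combinations of these two functions.

If $J(y)=0$, take $F(x)=yx$. If $0<J(y)<\infty$, put $t=J(y)^{-1/\kappa}$. Then $ty\in[-\omega(-t),\omega(t)]$, so some convex combination $\tilde F$ as above has $\tilde F(t)-\tilde F(0)=ty$. The function $F(x)=\tilde F(tx)/t$ satisfies $F(1)-F(0)=y$ and

$$J(F[x,s])\le(ts)^{-\kappa}=s^{-\kappa}J(y).$$

This is (IV.1). ∎

## References

[1] Ambrosio L, Fusco N, Pallara D, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] Bryc W, Dembo A, "Large deviations and strong mixing," *Annales de l'I.H.P. Probabilités et Statistiques*, vol. 32, pp. 549–569, 1996.

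[3] Csiszár I, "Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems," *The Annals of Statistics*, vol. 19, pp. 2032–2066, 1991.

[4] Csiszár I, Gamboa F, Gassiat E, "MEM pixel correlated solutions for generalized moment and interpolation problems," *IEEE Transactions on Information Theory*, vol. 45, pp. 2253–2270, 1999.

[5] Dacunha-Castelle D, Gamboa F, "Maximum d'entropie et problème des moments," *Annales de l'I.H.P. Probabilités et Statistiques*, vol. 26, pp. 567–596, 1990.

[6] Dembo A, Zajic T, "Large deviations: from empirical mean and measure to partial sums process," *Stochastic Processes and their Applications*, vol. 57, pp. 191–224, 1995.

[7] Dembo A, Zeitouni O, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[8] Dinwoodie I H, Zabell S L, "Large deviations for exchangeable random vectors," *The Annals of Probability*, vol. 20, pp. 1147–1166, 1992.

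[9] Duffy K R, Sapozhnikov A, "The large deviation principle for the on-off Weibull sojourn process," *Journal of Applied Probability*, vol. 45, pp. 107–117, 2008.

[10] Gamboa F, Gassiat E, "Bayesian methods and maximum entropy for ill-posed inverse problems," *The Annals of Statistics*, vol. 25, pp. 328–350, 1997.

[11] Hou X, Lin W, Tian X, "Complete realization of multifractal entropy spectra and pressure functions," arXiv:2605.20617, 2026.

[12] John F, Nirenberg L, "On functions of bounded mean oscillation," *Communications on Pure and Applied Mathematics*, vol. 14, pp. 415–426, 1961.

[13] Kucherenko T, Quas A, "Flexibility of the pressure function," arXiv:2108.00451, 2021.

[14] Lamperti J, "Semi-stable stochastic processes," *Transactions of the American Mathematical Society*, vol. 104, pp. 62–78, 1962.

[15] Lassas M, Siltanen S, "Can one use total variation prior for edge-preserving Bayesian inversion?" *Inverse Problems*, vol. 20, pp. 1537–1563, 2004.

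[16] Matérn B, *Spatial Variation*, 2nd ed., Springer, 1986.

[17] Mumford D, Gidas B, "Stochastic models for generic images," *Quarterly of Applied Mathematics*, vol. 59, pp. 85–111, 2001.

[18] Rudin L I, Osher S, Fatemi E, "Nonlinear total variation based noise removal algorithms," *Physica D*, vol. 60, pp. 259–268, 1992.

[19] Vaisbourd Y, Choksi R, Goodwin A, Hoheisel T, Schönlieb C-B, "Maximum entropy on the mean and the Cramér rate function in statistical estimation and inverse problems: properties, models, and algorithms," arXiv:2211.05205, 2022.
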